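\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1: #2.}\ }
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
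\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[A dichotomy for the consensus-based minimax algorithm]{A necessary and sufficient condition for uniform-in-time propagation of chaos in the consensus-based minimax algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize uniform-in-time propagation of chaos for the consensus-based saddle point algorithm on a compact domain, with no restriction on the drift, the noise or the inverse temperatures.
It holds if and only if the mean-field variance falls below a fixed threshold at some time.
In that case the consensus points and all Lipschitz observables converge at the Monte Carlo rate in every $L^p$, uniformly in time, however strong the noise is.
Otherwise the error stays bounded away from zero, and this occurs for an open set of objective functions.
For weak noise we also reduce the constant of Bayraktar, Ding, Ekren and Zhou from a double to a single exponential of the inverse temperature, which is optimal.
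The proofs rest on a contraction of moments of order slightly above one and on a gradient estimate for the degenerate one-particle diffusion.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A two-player zero-sum game with cost $\cE:\R^{d_1}\times\R^{d_2}\to\R$ leads to the \emph{minimax} problem
\[
\min_{x}\max_{y}\cE(x,y).
\]
One looks for a \emph{saddle point}, a pair $(x^*,y^*)$ with $\cE(x^*,y)\le\cE(x^*,y^*)\le\cE(x,y^*)$ for all $x,y$.
When $\cE$ is not convex-concave, or its gradient is unavailable, population methods are an alternative to gradient descent-ascent.
Huang, Qiu and Riedl~\cite{HQR} introduced one such method, modeled on consensus-based optimization (CBO)~\cite{PTTM,CCTT}.

We consider this consensus-based minimax algorithm in the form studied by Bayraktar, Ding, Ekren and Zhou~\cite{BDEZ}.
Player $i\in\{1,2\}$ has $N_i$ particles $Z^{i,k}\in\R^{d_i}$, which follow
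\begin{equation}\label{eq:alg}
dZ^{i,k}_t=-\lambda_i(Z^{i,k}_t-m^i_t)\,dt+\sigma_i\phi_i(Z^{i,k}_t)\diag(Z^{i,k}_t-m^i_t)\,dW^{i,k}_t .
\end{equation}
The $W^{i,k}$ are independent Brownian motions, and the cutoff $\phi_i$ is supported in a ball of radius $R$.
Let $\nu^i_t$ be the empirical measure of population $i$, and let $M(\mu)$ denote the mean of a measure $\mu$.
The \emph{consensus points} are
\begin{equation}\label{eq:cons}
m^1_t=\frac{\int x\,e^{-\alpha\cE(x,M(\nu^2_t))}\,\nu^1_t(dx)}{\int e^{-\alpha\cE(x,M(\nu^2_t))}\,\nu^1_t(dx)},\qquad
m^2_t=\frac{\int y\,e^{\beta\cE(M(\nu^1_t),y)}\,\nu^2_t(dy)}{\int e^{\beta\cE(M(\nu^1_t),y)}\,\nu^2_t(dy)} .
\end{equation}
All parameters $\lambda_i,\sigma_i,\alpha,\beta$ are positive.

\subsection{Main problem and our contributions}

As $N=N_1\wedge N_2$ grows, \eqref{eq:alg} is approximated on bounded time intervals by independent solutions of
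\begin{equation}\label{eq:mf}
d\bar Z^{i,k}_t=-\lambda_i(\bar Z^{i,k}_t-\bar m^i_t)\,dt+\sigma_i\phi_i(\bar Z^{i,k}_t)\diag(\bar Z^{i,k}_t-\bar m^i_t)\,dW^{i,k}_t .
\end{equation}
Here $\bar m^i_t$ is given by \eqref{eq:cons} with the laws $\bar\nu^j_t$ of $\bar Z^{j,k}_t$ in place of $\nu^j_t$.
The problem is to decide when the approximation is uniform in time, so that one population size serves for all running times.

The closest earlier result is the main theorem of~\cite{BDEZ}.
It bounds the mean-square distance between \eqref{eq:alg} and \eqref{eq:mf} by $C/N$ for all $t$, provided that
\begin{equation}\label{eq:old}
\lambda_1>15\sigma_1^2(1+e^{c\alpha}),\qquad \lambda_1>3\sigma_1^2(1+4R^2\|\nabla\phi_1\|_\infty^2),
\end{equation}
and likewise for the second player, where $c>0$ is determined by the data.
The noise must therefore be exponentially small in $\alpha$.
The constant $C$ is doubly exponential in $\alpha\vee\beta$, and the authors ask for a better one.
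Their method builds on the work of Gerber, Hoffmann, Kim and Vaes~\cite{GHKV} on CBO, which has a similar restriction.
Uniform-in-time estimates are also known for the weak error~\cite{BEZ}, for regularized weights~\cite{CLS}, for kinetic CBO~\cite{HHK} and for a rescaled model~\cite{HK}.
All of them give sufficient conditions in which the drift dominates the noise.
For another min-max algorithm, a finite-time estimate is proved in~\cite{HW}.

Our main result, Theorem~\ref{th:main}, assumes no relation between the parameters.
It gives a threshold $v_*>0$, independent of the initial laws, such that propagation of chaos is uniform in time \emph{if and only if} the total variance of $(\bar\nu^1_t,\bar\nu^2_t)$ is below $v_*$ at some time.
When it is, we obtain
\begin{equation}\label{eq:goal}
\sup_{t\ge0}\E\Big[|m^i_t-\bar m^i_t|^p+\Big|\int f\,d(\nu^i_t-\bar\nu^i_t)\Big|^p\Big]\le C_pN^{-p/2}
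\end{equation}
for every $p\ge2$ and every $1$-Lipschitz $f$.
This includes the range $\sigma_i^2>2\lambda_i$, where the mean-square contraction behind the earlier works is lost.

Two further results complete the picture.
Theorem~\ref{th:coupling} treats the coupling distance of~\cite{BDEZ}, now with the supremum in time inside the expectation.
It replaces the first inequality in \eqref{eq:old} by the necessary condition above and weakens the second.
It also shows that, for noise that is polynomially small in $\alpha\vee\beta$, the best constant is singly exponential.
Theorem~\ref{th:cycle} shows that the condition can fail: for one fixed smooth game with a unique saddle point, at every noise level and for all large $\alpha,\beta$, the mean-field populations rotate forever.

The proof of \eqref{eq:goal} has two main ingredients.
First, a geometric Brownian motion with drift $-\lambda$ decays in $L^r$ for $r$ close to $1$, whatever its volatility.
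The consensus point differs from the mean by at most a multiple of the variance, and for a concentrated population this is negligible in $L^r$ when $r>1$.
Concentrated populations therefore keep contracting.
Second, the one-particle semigroup contracts Lipschitz constants.
The terms of the derivative flow that contain $\nabla\phi_i$ vanish wherever the noise degenerates, so an integration by parts on Wiener space can remove them.

Several ideas are borrowed.
Separating a common shift from the centered error goes back to~\cite{Mal,GHKV}.
Combining a finite-time estimate with a trapping argument appears in~\cite{CLS}, and the exponential structure of the noise was used for CBO with common noise in~\cite{HJK}.
The gradient estimate follows the scheme of Hairer and Mattingly~\cite{HM06,HM08}.
Summing local errors along a stable semigroup is classical for particle filters~\cite{DG}.
A cycling example for a different dynamics, mean-field Langevin descent-ascent, is given in~\cite{MP}.

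\subsection{Organization of this paper}

Section~\ref{s:main} contains the assumptions and the three theorems.
Sections~\ref{s:var} and~\ref{s:one} state the estimates that we need, and Sections~\ref{s:p1}--\ref{s:p3} deduce the theorems from them.
The estimates are proved in Section~\ref{s:aux}.

\section{Main results}\label{s:main}

\subsection{Notation and setting of the algorithm}

Let $B_i$ be the closed ball of radius $R$ about the origin in $\R^{d_i}$.
The following two conditions are assumed throughout.
Both follow from those of~\cite{BDEZ}.

\begin{condition}
For $i=1,2$, the function $\phi_i\in C_c^\infty(\R^{d_i})$ takes values in $[0,1]$ and vanishes outside $B_i$.
\end{condition}

\begin{condition}
There are $L,\Delta>0$ such that, on $B_1\times B_2$,
\[
|\cE(x,y)-\cE(x',y')|\le\min\{\Delta,\ L(|x-x'|+|y-y'|)\}.
\]
\end{condition}

We write $\mu(f)=\int f\,d\mu$, and define the generalized variances by
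\[
\cV_p(\mu)=\int|z-M(\mu)|^p\mu(dz),\qquad S_p(\mu)=\cV_p(\mu)^{1/p}.
\]
Put $\gamma_1=\alpha$, $\gamma_2=\beta$ and $\gamma=\alpha\vee\beta$.
With extrema taken over $B_1\times B_2$, the weights
\[
w_1(z,b)=e^{\alpha(\max\cE-\cE(z,b))},\qquad w_2(z,b)=e^{\beta(\cE(b,z)-\min\cE)}
\]
lie in $[1,e^{\gamma_i\Delta}]$.
We extend them to the whole space by projecting the arguments onto the balls.
Set
\[
\cM_i(\mu,b)=\frac{\int z\,w_i(z,b)\,\mu(dz)}{\int w_i(z,b)\,\mu(dz)},\qquad u_i(\mu,b)=\cM_i(\mu,b)-M(\mu),\qquad F_i(z,m)=\phi_i(z)(z-m).
\]
Thus $m^i_t=\cM_i(\nu^i_t,M(\nu^{3-i}_t))$.
For $m\in B_i$, the map $F_i(\cdot,m)$ is Lipschitz on $\R^{d_i}$ with constant
\[
\ell_i=1+2R\|\nabla\phi_i\|_\infty .
\]

The $W^{i,k}$ are Brownian motions for a filtration $(\cF_t)$.
The variables $\bar Z^{i,k}_0$ are $\cF_0$-measurable and independent, with laws $\bar\nu^i_0$ supported in $B_i$.
Unless stated otherwise, $Z^{i,k}_0=\bar Z^{i,k}_0$.

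\begin{proposition}\label{p:wp}
The systems \eqref{eq:alg} and \eqref{eq:mf} have unique global strong solutions, and the particles of population $i$ stay in $B_i$.
\end{proposition}

\begin{proof}
Project the measures onto the balls before forming the consensus points.
By Lemma~\ref{l:cons} below the coefficients are then globally Lipschitz, and the classical theory applies~\cite{Szn}.
For $|z|\ge R$ and $m\in B_i$ the noise vanishes and $z\cdot(m-z)\le0$.
It\^o's formula for $(|z|^2-\rho^2)_+^3$ then shows that each centered ball of radius $\rho\ge R$ is invariant.
Hence the projection has no effect.
\end{proof}

For a family $\xi=(\xi^k)_{k\le N_i}$ of random vectors, we write
\[
\av{\xi}=\frac1{N_i}\sum_k\xi^k,\qquad |\xi|_p=\av{|\xi|^p}^{1/p},\qquad \|\xi\|_p=(\E|\xi|_p^p)^{1/p}.
\]
For a single random vector, $\|\cdot\|_p$ is the usual $L^p$ norm.

\subsection{Propagation of chaos}

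Let $\delta^{i,k}=Z^{i,k}-\bar Z^{i,k}$.
The coupling errors are
\[
\cD_p(t)=\sum_i\|\delta^i_t\|_p,\qquad \cD_p^*=\sum_i\Big\|\sup_{t\ge0}|\delta^i_t|\Big\|_p ,
\]
and the error of the observables is
\[
\cO_p=\sum_i\sup_{t\ge0}\Big(\|m^i_t-\bar m^i_t\|_p+\sup_{\Lip f\le1}\|\nu^i_t(f)-\bar\nu^i_t(f)\|_p\Big).
\]
In this notation, \cite{BDEZ} proves $\sup_t\cD_2(t)\le C(\cD_2(0)+N^{-1/2})$ under \eqref{eq:old}.
Let $\bar\cV(t)=\cV_2(\bar\nu^1_t)+\cV_2(\bar\nu^2_t)$.

\begin{theorem}\label{th:main}
Let $\lambda_i,\sigma_i,\alpha,\beta>0$ be arbitrary.
There exist $v_*,c_*>0$ and $N_0$, independent of the initial laws, with the following properties.
If $N\ge N_0$, then almost surely all particles of population $i$ converge to one random point $Z^i_\infty$.
Moreover:
\begin{enumerate}
\item[(A)] Suppose that $\bar\cV(t)<v_*$ for some $t\ge0$.
Then $\bar\nu^i_t$ converges exponentially fast, in the Wasserstein $2$-distance, to a Dirac mass at a point $z^i_\infty$.
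There are $C_p,C,\theta>0$ such that, for all $N_1,N_2$,
\[
\cO_p\le C_pN^{-1/2}\quad\text{for every }p\ge2,\qquad \cD_2^*\le CN^{-\theta}.
\]
\item[(B)] Suppose that $\bar\cV(t)\ge v_*$ for all $t\ge0$.
Then, whenever $N\ge N_0$,
\[
\cO_2\ge c_*,\qquad \liminf_{t\to\infty}\cD_2(t)\ge c_* .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
The following statements are equivalent:
\begin{enumerate}
\item $\liminf_{t\to\infty}\bar\cV(t)=0$;
\item $\sup_t\cD_2(t)\to0$ as $N\to\infty$;
\item $\cO_2\to0$ as $N\to\infty$;
\item $\cO_p=O(N^{-1/2})$ for every $p\ge2$.
\end{enumerate}
If they hold, the output of the algorithm satisfies $\|Z^i_\infty-z^i_\infty\|_p\le C_pN^{-1/2}$ for $N\ge N_0$.
\end{corollary}

\begin{proof}
All four statements hold in case (A) and fail in case (B).
For the last assertion, let $t\to\infty$ in $\|m^i_t-\bar m^i_t\|_p\le\cO_p$.
\end{proof}

The next theorem gives the Monte Carlo rate for whole trajectories.
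In its first two parts, the $Z^{i,k}_0$ may be arbitrary $\cF_0$-measurable points of $B_i$.

\begin{theorem}\label{th:coupling}
\leavevmode
\begin{enumerate}
\item In case (A), let $p\ge2$ satisfy $2\lambda_i>(p-1)\sigma_i^2\ell_i^2$ for $i=1,2$.
Then there is $C_{\rm main}$ such that, for all $N_1,N_2$,
\begin{equation}\label{eq:coupling}
\cD_p^*\le C_{\rm main}\big(\cD_p(0)+N^{-1/2}\big).
\end{equation}
\item Let $p=2+\gamma\Delta$, and suppose that $\lambda_i\ge\sigma_i^2\max\{5p^2,p\ell_i^2\}$ for $i=1,2$.
Then \eqref{eq:coupling} holds for all initial laws with $C_{\rm main}=e^{C(1+\gamma)}$.
Here $C$ depends only on $\lambda_i$, $R$, $L$, $\Delta$ and $\|\nabla\phi_i\|_\infty$.
\item Let $d_1=d_2=R=1$ and $\cE(x,y)=-x$, with any $\lambda_i,\sigma_i,\phi_i$.
For all large $\alpha=\beta$, there are initial laws and $N_1=N_2$ such that $\cD_2(0)=0$ and $\sup_t\cD_2(t)\ge c\,e^{\gamma/16}N^{-1/2}$, where $c>0$ is absolute.
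\end{enumerate}
\end{theorem}

Case (B) occurs, and it is stable under perturbations of the objective.

\begin{theorem}\label{th:cycle}
Let $d_1=d_2=2$, $R=4$, $\lambda_1=\lambda_2=\lambda$, and $\phi_i=1$ on $[-\frac52,\frac52]^2$.
Let both initial laws have mean $(\frac45,0)$ and density at least $c_0>0$ on the ball.
There are $\cE_0\in C_c^\infty(\R^4)$ and $C_*=C_*(c_0)$ such that case (B) holds whenever
\[
\sup_{B_1\times B_2}|\cE-\cE_0|\le\frac14,\qquad \gamma_i\ge C_*\Big(\frac{\lambda}{\sigma_i^2}+\frac{\sigma_i^2}{\lambda}\Big),\quad i=1,2 .
\]
In that situation, for $N\ge N_0$, we have $\limsup_{t\to\infty}|M(\nu^i_t)-M(\bar\nu^i_t)|\ge\frac23$ almost surely.
One admissible objective is $\cE_0+(|x|^2-|y|^2)/64$, whose only saddle point is the origin.
\end{theorem}

\begin{remark}
\leavevmode
\begin{enumerate}
\item The rate for $\cO_p$ cannot be improved for non-Dirac initial laws, as a linear $f$ at $t=0$ shows.
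\item Case (A) can be verified on a finite time interval.
For any parameters, it holds if the initial laws are concentrated enough.
Lemma~\ref{l:moment} gives a condition under which it holds for all initial laws.
\item The regime of~\cite{BDEZ} lies in case (A), since $\bar\cV$ is shown there to decay.
The second inequality in \eqref{eq:old} implies $2\lambda_1>\sigma_1^2\ell_1^2$.
So Theorem~\ref{th:coupling}(1) applies in that regime with $p=2$.
\item The constants in Theorem~\ref{th:main} are not explicit and may depend on the dimensions.
We do not determine the best $\theta$ outside the range of Theorem~\ref{th:coupling}(1).
Whether $(z^1_\infty,z^2_\infty)$ is near a saddle point is a separate question, studied in~\cite{HQR}.
\end{enumerate}
\end{remark}

\section{Strategies of the proof}

When an argument concerns one population we drop the index $i$, and a prime on $\nu$, $\bar M$ or $a$ refers to the opponent.
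We put $\bar M_t=M(\bar\nu_t)$, $u_t=m_t-M(\nu_t)$ and $\bar u_t=\bar m_t-\bar M_t$.
The constants $C$ may change from line to line, but do not depend on $t,N_1,N_2$.

We use two standard inequalities for $p\ge2$.
If the $\xi^k$ are independent and centered, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:MZ}
\|\av\xi\|_p\le2\sqrt p\,N_i^{-1/2}\|\xi\|_p .
\end{equation}
If $d\xi=H\,dW$ is a martingale, or a family of martingales, Zakai's inequality~\cite{Zak} gives
\begin{equation}\label{eq:Z}
\|\xi_t\|_p^2\le\|\xi_0\|_p^2+(p-1)\int_0^t\|H_s\|_p^2\,ds ,
\end{equation}
with the Frobenius norm on matrices.
Indeed, It\^o's formula and H\"older's inequality yield $\frac d{dt}\|\xi\|_p^p\le\frac{p(p-1)}2\|\xi\|_p^{p-2}\|H\|_p^2$.

\subsection{Estimates on variance}\label{s:var}

The first lemma is an $L^p$ version of the weighted-mean estimates in~\cite{GHKV,BDEZ}.
Its constant
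\[
K_p=1+2\gamma Le^{2\gamma\Delta/p}
\]
grows only linearly in $\gamma$ when $p\ge\gamma\Delta$.

\begin{lemma}\label{l:cons}
Let $p\ge2$ and $b,b'\in B_{3-i}$, and let $\xi,\xi'$ be random points of $B_i$ with laws $\mu,\mu'$.
\begin{enumerate}
\item $|u(\mu,b)|\le e^{\gamma_i\Delta/p}S_p(\mu)$ and $|u(\mu,b)|\le K_pS_p(\mu)^2$.
\item $|u(\mu,b)-u(\mu',b')|\le K_p\,(S_p(\mu)\vee S_p(\mu'))\,(\|\xi-\xi'\|_p+|b-b'|)$.
\item If $\hat\mu$ is the empirical measure of $N_i$ independent samples of $\mu$, then
\[
\|M(\hat\mu)-M(\mu)\|_p+\|\cM(\hat\mu,b)-\cM(\mu,b)\|_p\le6\sqrt p\,e^{2\gamma\Delta}N^{-1/2}S_p(\mu).
\]
\end{enumerate}
\end{lemma}

The moment estimate of~\cite{GHKV} carries over to two players.
We need it only for Theorem~\ref{th:coupling}(2).

\begin{lemma}\label{l:moment}
For $q\ge2$, we have $S_q(\bar\nu_t)\le2R\exp\{-\lambda t+\frac12(q-1)\sigma^2(1+e^{\gamma_i\Delta/q})^2t\}$.
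\end{lemma}

The next two lemmata hold at every noise level.
Fix $r\in(1,2)$ and $T>0$ such that
\begin{equation}\label{eq:rT}
(r-1)\sigma_i^2\le\lambda_i,\qquad d_ie^{-\lambda_iT/2}\le\tfrac18,\qquad i=1,2.
\end{equation}
Let $\cC$ be the event that all particles of the given population converge to a common limit.

\begin{lemma}\label{l:trap}
There are $s_*,\kappa_0,C>0$ and $N_0\ge2$, independent of the initial data, such that the following holds for $N_i\ge N_0$ and $t\ge t_0\ge0$.
With $S_t=S_r(\nu_t)$ and $\tau_*=\inf\{s\ge t_0:S_s\ge s_*\}$,
\begin{align}
\E\Big[\one{t\le\tau_*}\sup_{t\le s\le\tau_*}S_s^r\,\Big|\,\cF_{t_0}\Big]&\le Ce^{-\kappa_0(t-t_0)},\label{eq:trap1}\\
\E\Big[\Big\langle\sup_{s\ge t_0}|Z_s-Z_{t_0}|^2\Big\rangle+\mathbf 1_{\cC^c}\,\Big|\,\cF_{t_0}\Big]&\le CS_{t_0}^r .\label{eq:trap2}
\end{align}
Moreover, $\P(\cC)=1$.
\end{lemma}

\begin{lemma}\label{l:mftrap}
There is $v_*>0$, independent of the initial laws, with the following property.
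If $\bar\cV(t_0)<v_*$ for some $t_0$, then there are $z^i_\infty\in B_i$ and $C_0,\kappa_0>0$ such that, for both populations and all $t\ge0$,
\begin{equation}\label{eq:mfdecay}
\Big\|\sup_{s\ge t}|\bar Z_s-z_\infty|\Big\|_2+|\bar u_t|\le C_0e^{-\kappa_0t}.
\end{equation}
\end{lemma}

\subsection{Estimates on a single particle}\label{s:one}

On bounded time intervals the usual coupling argument suffices.

\begin{lemma}\label{l:finite}
For $q\ge2$, we have $\|\sup_{s\le t}|\delta_s|\|_q+\|m_t-\bar m_t\|_q\le Ce^{Ct}N^{-1/2}$.
\end{lemma}

For long times we use the \emph{frozen equation}
\begin{equation}\label{eq:frozen}
d\xi_t=-\lambda(\xi_t-\bar m_t)\,dt+\sigma\diag F(\xi_t,\bar m_t)\,dW_t ,
\end{equation}
in which $\bar m$ is the deterministic mean-field consensus point.
It leaves the centered ball $B^+$ of radius $3R$ invariant.
Let $\xi^{s,z}$ be the solution started from $z$ at time $s$, and let $P_{s,t}f(z)=\E f(\xi^{s,z}_t)$.
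Lipschitz constants and oscillations are taken over $B^+$.

\begin{lemma}\label{l:grad}
Assume \eqref{eq:mfdecay}.
After decreasing $\kappa_0$ if necessary, we have, for $0\le s\le t$,
\[
\sup_{z\in B^+}\E|\xi^{s,z}_t-\bar m_t|\le Ce^{-\kappa_0(t-s)},\qquad \Lip(P_{s,t}f)\le Ce^{-\kappa_0(t-s)}\Lip f .
\]
\end{lemma}

The last lemma bounds from below the probability of following a prescribed path.
Its proof uses a product test function, as in~\cite{FKR}.

\begin{lemma}\label{l:tube}
Let $d\xi_l=-(c\,\xi_l+h_l)\,dt+\Sigma_l\,dW_l$ for $l=1,\dots,n$, where $c\ge0$, the $W_l$ are independent, and $h,\Sigma$ are bounded and progressively measurable.
Suppose that $|\Sigma_l|\le A_1$ and $|h_l|\le A_2|\Sigma_l|$ whenever $\xi\in(-\epsilon,\epsilon)^n$.
With $g(z)=\prod_l(1-z_l^2/\epsilon^2)_+^3$, we have
\[
\P\big(\xi_t\in(-\epsilon,\epsilon)^n\big)\ge\exp\{-n(A_2^2+3A_1^2\epsilon^{-2})t\}\,\E g(\xi_0).
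\]
\end{lemma}

\subsection{Proof of Theorem~\ref{th:main}}\label{s:p1}

Take $N_0$ and $v_*$ from Lemmata~\ref{l:trap} and~\ref{l:mftrap}.
Almost sure convergence is part of Lemma~\ref{l:trap}.
All errors are bounded, so we may assume $N\ge N_0$ throughout.

\step{1}{Case (B)}
By dominated convergence, $\E\cV_2(\nu^i_t)\to0$.
So for each large $t$ there is an $i$ with $\cV_2(\bar\nu^i_t)\ge v_*/2$ and $\E\cV_2(\nu^i_t)\le v_*/16$.
On the ball, the variance is a Lipschitz function of the integrals of $z_1,\dots,z_d$ and $|z|^2$.
This gives $\cO_2\ge c_*$.

The empirical measure $\hat\nu_t$ of the $\bar Z^k_t$ satisfies $\E\cV_2(\hat\nu_t)=(1-N_i^{-1})\cV_2(\bar\nu_t)\ge v_*/4$.
Also $S_2(\hat\nu_t)\le S_2(\nu_t)+|\delta_t|_2$.
Hence $\cD_2(t)\ge\sqrt{v_*}/4$.

\step{2}{The coupling error in case (A)}
From now on \eqref{eq:mfdecay} holds, and this gives the convergence of $\bar\nu_t$.
Fix $\kappa_0\le\lambda_1\wedge\lambda_2$ that is valid in Lemmata~\ref{l:trap}, \ref{l:mftrap} and~\ref{l:grad}.
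For any $t$,
\[
\sup_{s\ge0}|\delta^k_s|\le\sup_{s\le t}|\delta^k_s|+\sup_{s\ge t}|Z^k_s-Z^k_t|+\sup_{s\ge t}|\bar Z^k_s-\bar Z^k_t| .
\]
Since $S_r(\nu_t)\le S_2(\nu_t)\le|\delta_t|_2+|\bar Z_t-z_\infty|_2$, Lemma~\ref{l:finite}, \eqref{eq:trap2} and \eqref{eq:mfdecay} give
\[
\cD_2^*\le C\big(e^{Ct}N^{-1/2}+e^{-\kappa_0t}\big)^{r/2}.
\]
Taking for $t$ a small multiple of $\log N$ yields $\cD_2^*\le CN^{-\theta}$.

\step{3}{A moving frame}
It remains to bound $\cO_p$.
Put $q=4p$, $\kappa=\kappa_0/(16p)$, $H=2C_0+2R$, and
\[
\tau=\inf\Big\{t\ge0:\max_iS_2(\nu^i_t)\ge He^{-\kappa t}\Big\}.
\]
The two systems have different limits, so $m-\bar m$ does not decay.
We remove its persistent part by defining, for each population,
\begin{equation}\label{eq:av}
v=m-\bar m-a,\qquad \dot a=\lambda v,
\end{equation}
with $a_0=0$.
Note that $|a|\le2R$.
Let $\tilde Z^k=Z^k-a$ on $[0,\tau]$, and let $\tilde Z^k$ solve \eqref{eq:frozen} with the noise $W^k$ after $\tau$.
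Let $\tilde\nu_t$ be the empirical measure of these particles.
They stay in $B^+$ and satisfy
\[
d\tilde Z^k=-\lambda(\tilde Z^k-\bar m)\,dt+\sigma\diag\big(F(\tilde Z^k,\bar m)+G^k\big)\,dW^k ,
\]
where
\[
G^k_t=\big[(\phi(Z^k_t)-\phi(\tilde Z^k_t))(Z^k_t-m_t)-\phi(\tilde Z^k_t)v_t\big]\one{t<\tau}.
\]

The process $Y=M(\nu)-a-\bar M$ solves $dY=-\lambda Y\,dt+\sigma\av{\diag F(Z,m)\,dW}$.
Before $\tau$, Lemma~\ref{l:cons}(1) gives $|u_t|+|Z_t-m_t|_2\le Ce^{-\kappa t}$.
Hence \eqref{eq:MZ} at time $0$ and \eqref{eq:Z} show that
\begin{equation}\label{eq:omega}
\omega_t:=(|Y^1_t|+|Y^2_t|)\one{t<\tau}\quad\text{satisfies}\quad\|\omega_t\|_q\le CN^{-1/2}e^{-\kappa t}.
\end{equation}
We have $v=u-\bar u+Y$, and $\tilde Z-\bar m=Z-m+v$ before $\tau$.
Therefore
\begin{equation}\label{eq:path}
|v_t|+|\tilde Z_t-\bar m_t|_2+|G_t|_2\le C(e^{-\kappa t}+\omega_t)\qquad\text{for }t<\tau .
\end{equation}
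The quantity to be estimated is the finite, nondecreasing function
\[
\Theta(t)=N^{-1/2}+\sum_i\Big(\sup_{s\le t}\|v^i_s\one{s<\tau}\|_q+\lambda_i\int_0^t\|v^i_s\one{s<\tau}\|_q\,ds\Big).
\]
It dominates $\|a_{t\wedge\tau}\|_q$.
The definition of $G$, together with \eqref{eq:omega}, \eqref{eq:path} and the boundedness of $G$, gives
\begin{equation}\label{eq:G}
\big\||G_t|_2\big\|_q\le C\Theta(t),\qquad \big\||G_t|_2^2\big\|_q\le Ce^{-\kappa t}\Theta(t).
\end{equation}

\step{4}{Lipschitz observables}
For $s\le t$, let $\hat Z^k$ solve \eqref{eq:frozen} on $[s,t]$ with the noise $W^k$ and with $\hat Z^k_s=\tilde Z^k_s$.
Apply It\^o's formula to $|\tilde Z-\hat Z|_2^{jq}$ for $j=1,2$, followed by the inequalities of Young and Gr\"onwall.
With \eqref{eq:G}, this gives
\begin{equation}\label{eq:loc1}
\big\||\tilde Z_t-\hat Z_t|_2\big\|_q\le Ce^{C(t-s)}\Theta(t),\qquad
\big\||\tilde Z_t-\hat Z_t|_2^2\big\|_q\le Ce^{C(t-s)-\kappa s}\Theta(t).
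\end{equation}
The constants do not depend on $N_i$, because $|\cdot|_2$ is a Hilbert norm.
Given $\cF_s$, the $\hat Z^k_t$ are independent.
So \eqref{eq:MZ} gives, for any bounded measurable $g$ and any constant $c$,
\begin{equation}\label{eq:loc2}
\|\av{g(\hat Z_t)}-\tilde\nu_s(P_{s,t}g)\|_q\le CN^{-1/2}\|g(\hat Z_t)-c\|_q .
\end{equation}

Let $t_j=j\wedge t$ and $g_j=P_{t_j,t}f$.
Since $\bar\nu_t(f)=\bar\nu_0(g_0)$,
\[
(\tilde\nu_t-\bar\nu_t)(f)=(\nu_0-\bar\nu_0)(g_0)+\sum_{0\le j<t}\big[\tilde\nu_{t_{j+1}}(g_{j+1})-\tilde\nu_{t_j}(P_{t_j,t_{j+1}}g_{j+1})\big].
\]
The first term has $L^q$ norm at most $CN^{-1/2}\Lip g_0$.
By \eqref{eq:loc1} and \eqref{eq:loc2}, the $j$-th bracket has norm at most $C\Theta(t)\Lip g_{j+1}$.
Summing the Lipschitz constants with Lemma~\ref{l:grad}, we obtain
\begin{equation}\label{eq:lip}
\|(\tilde\nu_t-\bar\nu_t)(f)\|_q\le C\Theta(t)\Lip f .
\end{equation}

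\step{5}{Bounding $\Theta$}
Let $t<\tau$.
By the definition of $m_t$,
\[
v_t=\frac{\av{(\tilde Z_t-\bar m_t)\,w(Z_t,M(\nu'_t))}}{\av{w(Z_t,M(\nu'_t))}} ,
\]
and the denominator is at least $1$.
Replacing $w(Z^k_t,M(\nu'_t))$ by $w(\tilde Z^k_t,\bar M'_t)$ changes it by at most $C(|a_t|+|a'_t|+\omega_t)$.
The function $(z-\bar m_t)w(z,\bar M'_t)$ has $\bar\nu_t$-integral zero.
It is the sum of the affine function $(z-\bar m_t)w(\bar m_t,\bar M_t')$ and of
\[
f_t(z)=(z-\bar m_t)\big(w(z,\bar M'_t)-w(\bar m_t,\bar M'_t)\big).
\]
Using \eqref{eq:path}, we conclude that
\begin{equation}\label{eq:v}
|v_t|\le|(\tilde\nu_t-\bar\nu_t)(f_t)|+C\omega_t+Ce^{-\kappa t}(|a_t|+|a'_t|).
\end{equation}

The function $f_t$ vanishes to second order at $\bar m_t$.
More precisely, on $B^+$,
\[
|f_t(z)|\le C|z-\bar m_t|,\qquad |f_t(z)-f_t(\hat z)|\le C(|z-\bar m_t|+|z-\hat z|)\,|z-\hat z| .
\]
This lets us improve \eqref{eq:lip} for $f_t$.
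Take $s=(1-\vartheta)t$ with $\vartheta\in(0,1)$, and write
\[
(\tilde\nu_t-\bar\nu_t)(f_t)=\av{f_t(\tilde Z_t)-f_t(\hat Z_t)}+\big[\av{f_t(\hat Z_t)}-\tilde\nu_s(P_{s,t}f_t)\big]+(\tilde\nu_s-\bar\nu_s)(P_{s,t}f_t).
\]
On $\{t<\tau\}$, the first term is at most
\[
C\big(e^{-\kappa t}|\tilde Z_t-\hat Z_t|_2+\omega_t+|\tilde Z_t-\hat Z_t|_2^2\big).
\]
By \eqref{eq:omega} and \eqref{eq:loc1}, this has $L^q$ norm at most $Ce^{C\vartheta t-\kappa(1-\vartheta)t}\Theta(t)$.
By \eqref{eq:loc2} and the first bound of Lemma~\ref{l:grad}, the second term has norm at most $CN^{-1/2}e^{-\kappa_0\vartheta t/q}$.
By \eqref{eq:lip} and the second bound of that lemma, the third has norm at most $Ce^{-\kappa_0\vartheta t}\Theta(t)$.

Fix $\vartheta$ so small that all three exponents are negative.
Then \eqref{eq:v} gives
\[
\|v_t\one{t<\tau}\|_q\le Ce^{-\kappa_1t}\Theta(t)
\]
for some $\kappa_1>0$.
Hence $\Theta(t)\le\Theta(t_0)+Ce^{-\kappa_1t_0}\Theta(t)$ for $t\ge t_0$.
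Choose $t_0$, independent of $N$, with $Ce^{-\kappa_1t_0}\le\frac12$.
Lemma~\ref{l:finite} and \eqref{eq:av} give $\Theta(t_0)\le CN^{-1/2}$, so
\begin{equation}\label{eq:Theta}
\sup_{t\ge0}\Theta(t)\le CN^{-1/2}.
\end{equation}

\step{6}{Removing the stopping time}
Let $\Xi_t=(\tilde\nu_t-\bar\nu_t)(|\cdot-z_\infty|^2)$.
By \eqref{eq:lip} and \eqref{eq:Theta}, $\|\Xi_t\|_q\le CN^{-1/2}$.
All coefficients are bounded, so we also have $\|\Xi_t-\Xi_s\|_q\le C|t-s|^{1/2}$ for $|t-s|\le1$.
The geometric mean of these bounds is $CN^{-1/4}|t-s|^{1/4}$.
Since $q>4$, Kolmogorov's criterion yields
\[
\Big\|\sup_{n\le t\le n+1}|\Xi_t|\Big\|_q\le CN^{-1/4}\qquad\text{for all }n.
\]
If $\tau<\infty$, one of the populations satisfies
\[
H^2e^{-2\kappa\tau}=\cV_2(\nu_\tau)=\cV_2(\tilde\nu_\tau)\le C_0^2e^{-2\kappa_0\tau}+\Xi_\tau .
\]
As $H\ge2C_0$, Markov's inequality gives
\begin{equation}\label{eq:early}
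\P(n\le\tau<n+1)\le CN^{-q/4}e^{2q\kappa n}.
\end{equation}

For late times, fix $t_*$ with $He^{-\kappa t_*}<s_*$.
If $\tau>t_*$, then $S_r(\nu^i_t)<s_*$ on $[t_*,\tau]$ for both populations.
Since $\cV_2\le(2R)^{2-r}\cV_r$, the bound \eqref{eq:trap1} with $t_0=t_*$ gives
\begin{equation}\label{eq:late}
\P(n\le\tau<n+1)\le Ce^{2\kappa n-\kappa_0n}\le Ce^{-\kappa_0n/2}.
\end{equation}
We use \eqref{eq:early} for $n\le(\log N)/(16\kappa)$ and \eqref{eq:late} for larger $n$.
This gives
\[
\P(\tau<\infty)\le CN^{-q/8}+CN^{-\kappa_0/(32\kappa)}\le CN^{-p/2}.
\]
On $\{\tau=\infty\}$ we have $m_t-\bar m_t=a_t+v_t$ and $|(\nu_t-\tilde\nu_t)(f)|\le|a_t|\Lip f$.
On the complement the errors are at most $2R$.
Thus \eqref{eq:lip} and \eqref{eq:Theta} give $\cO_p\le C_pN^{-1/2}$.\qed

\subsection{Proof of Theorem~\ref{th:coupling}}\label{s:p2}

Both upper bounds follow from one estimate, in which we track the dependence on $p$ and $\gamma$.
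Let $\bar\sigma=\sigma_1\vee\sigma_2$.

\begin{proposition}\label{p:explicit}
Let $p\ge2$ and $H,\kappa>0$.
Suppose that, for $i=1,2$ and $t\ge0$,
\[
2\lambda_i-(p-1)\sigma_i^2\ell_i^2\ge2\kappa,\qquad S_{p^2}(\bar\nu^i_t)\le s(t):=He^{-\kappa t}.
\]
Then \eqref{eq:coupling} holds with $C_{\rm main}=\exp\{C(p+\gamma\Delta+K_p+p\bar\sigma^2K_p^2)\}$, where $C$ depends only on $\lambda_i$, $\kappa$, $H$, $R$ and $\|\nabla\phi_i\|_\infty$.
\end{proposition}

\begin{proof}
In this proof all constants have only the stated dependence, and $G,\omega,\tau$ are defined anew.
Write $K=K_p$, and note that $(p-1)\sigma_i^2\le2\lambda_i$.
Choose $h\in(0,1]$ with $2\lambda_i((1+3h)^3-1)\le\kappa$ for both $i$.
Since $\cD_p^*\le4R$, we may assume that $N^{-1/2}\le h$.
Put $\varepsilon=\cD_p(0)+\sqrt p\,e^{2\gamma\Delta}N^{-1/2}$.

\step{1}{Sampling errors}
Let $\hat\nu$ be the empirical measure of the $\bar Z^k$.
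Put $\hat m=\cM(\hat\nu,\bar M')$, $\hat s=|\bar Z-\bar M|_p$, and
\[
\omega=\sum_i\big(|M(\hat\nu^i)-\bar M^i|+|\hat m^i-\bar m^i|+(\hat s^i-s)_+\big)\le12R .
\]
Since $\E\hat s^p\le s^p$, we have $(\hat s-s)_+\le s^{1-p}|\hat s^p-\E\hat s^p|$.
Here $\hat s^p$ is an average of independent variables whose $L^p$ norm is $S_{p^2}(\bar\nu)^p\le s^p$.
Thus \eqref{eq:MZ} and Lemma~\ref{l:cons}(3) give $\|\omega_t\|_p\le C\varepsilon e^{-\kappa t}$.

\step{2}{Pathwise bounds}
Define $a,v$ by \eqref{eq:av}, now with $a_0=\av{\delta_0}$, and let $\eta^k=\delta^k-a$.
Then $\av{\eta_0}=0$ and
\[
d\eta^k=-\lambda\eta^k\,dt+\sigma\diag(G^k)\,dW^k,\qquad G^k=F(Z^k,m)-F(\bar Z^k,\bar m).
\]
Inserting $F(\bar Z^k+a,m)$ shows that
\[
|G^k|\le\ell|\eta^k|+|v|+\|\nabla\phi\|_\infty|a|\,|\bar Z^k-\bar m| .
\]
Moreover,
\[
v=\av\eta+\big[u(\nu,M(\nu'))-u(\hat\nu,\bar M')\big]+\hat m-\bar m .
\]
Let $A=\sum_i(|a^i|+|\eta^i|_p)$ and $\tau=\inf\{t:A_t\ge h/K\}$.
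Both $S_p(\nu)$ and $S_p(\hat\nu)$ are at most $2(s+\omega+|\eta|_p)$.
By Lemma~\ref{l:cons}(2), the bracket is at most $2K(s+\omega+|\eta|_p)(A+\omega)$.
By Lemma~\ref{l:cons}(1), $|\bar Z-\bar m|_p\le\omega+CKs$.
For $t<\tau$ we have $KA\le h$, and therefore
\begin{equation}\label{eq:vG}
\begin{aligned}
|v|&\le|\av\eta|+2h|\eta|_p+CK(sA+\omega),\\
|G|_p&\le|\av\eta|+(\ell+2h)|\eta|_p+CK(sA+\omega).
\end{aligned}
\end{equation}

\step{3}{A differential inequality}
Define deterministic functions $x_i\ge0$ and $y$ by
\[
(x_i^2)'=-2\lambda_ix_i^2+(p-1)\sigma_i^2\|G^i_t\one{t<\tau}\|_p^2,\qquad y'=\sum_i\lambda_i\|v^i_t\one{t<\tau}\|_p ,
\]
with $x_i(0)=\|\eta^i_0\|_p$ and $y(0)=\varepsilon$.
Apply \eqref{eq:Z} to the martingales $e^{\lambda t}\eta_t$ and $e^{\lambda t}\av{\eta_t}$, stopped at $\tau$.
Together with \eqref{eq:av}, this gives
\[
\|\eta^i_t\one{t<\tau}\|_p\le x_i,\qquad\|\av{\eta^i_t}\one{t<\tau}\|_p\le N^{-1/2}x_i,\qquad\sum_i\Big\|\sup_{t'\le t\wedge\tau}|a^i_{t'}|\Big\|_p\le y .
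\]
Put $x=(x_1^2+x_2^2)^{1/2}$ and $b=Ke^{-\kappa t}(x+y)$.
Then \eqref{eq:vG} yields
\[
\|v^i_t\one{t<\tau}\|_p\le3hx_i+Cb,\qquad\|G^i_t\one{t<\tau}\|_p\le(\ell_i+3h)x_i+Cb .
\]
The square of the last bound is at most $(1+3h)^3\ell_i^2x_i^2+Cb^2$.
By the choice of $h$,
\[
(x^2)'\le-\kappa x^2+Cp\bar\sigma^2b^2,\qquad y'\le C(x+b).
\]
So $\Psi=e^{\kappa t}x^2+y^2$ satisfies $\Psi(0)\le5\varepsilon^2$ and
\[
\Psi'\le C(K+p\bar\sigma^2K^2)e^{-\kappa t/2}\Psi .
\]
It follows that $\Psi\le Q^2\varepsilon^2$, where $Q=\exp\{C(K+p\bar\sigma^2K^2)\}$.
In particular, $\|G_t\one{t<\tau}\|_p\le CKQ\varepsilon e^{-\kappa t/2}$.

\step{4}{Summary}
Let $I^k_t=\sigma\int_0^{t\wedge\tau}\diag(G^k)\,dW^k$.
For $t\le\tau$,
\[
\eta_t=e^{-\lambda t}\eta_0+I_t-\lambda\int_0^te^{-\lambda(t-t')}I_{t'}\,dt' .
\]
Doob's inequality and \eqref{eq:Z} therefore show that
\[
A^*=\sum_i\Big(\sup_{t\le\tau}|a^i_t|+\Big|\sup_{t\le\tau}|\eta^i_t|\Big|_p\Big)\quad\text{satisfies}\quad\|A^*\|_p\le CKQ\varepsilon .
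\]
If $\tau=\infty$, then $|\sup_t|\delta^i_t||_p\le A^*$.
If $\tau<\infty$, then $A^*\ge h/K$, so the same quantity is at most $2R\le2RKA^*/h$.
Hence $\cD_p^*\le CK^2Q\varepsilon$.
\end{proof}

\emph{Part (1).}
By \eqref{eq:mfdecay} and the boundedness of the domain, $S_{p^2}(\bar\nu_t)$ decays exponentially.
Proposition~\ref{p:explicit} applies with a small $\kappa$.

\emph{Part (2).}
Here $\gamma\Delta/p^2\le\frac18$, and $(1+e^{1/8})^2<5$.
Lemma~\ref{l:moment} with $q=p^2$ shows that the proposition applies with $H=2R$ and $\kappa=\frac12(\lambda_1\wedge\lambda_2)$.
We have $K_p\le1+2e^2\gamma L\le Cp$ and $p^2\bar\sigma^2\le C$.
So the exponent is at most $C(1+\gamma)$.

\emph{Part (3).}
Let $\bar\nu^1_0$ put mass $\epsilon=e^{-\alpha/8}$ at $1$ and the rest at $0$, and let $\bar\nu^2_0$ be arbitrary.
Take $N_1=N_2=\lfloor1/(2\epsilon)\rfloor$, and let $t\le t_1=1/(16\lambda_1)$.
A mean-field particle started at $1$ satisfies $\E(1-\bar Z_t)\le2\lambda_1t\le\frac18$.
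Hence $\bar\nu^1_t([\frac34,1])\ge\epsilon/2$.
After weighting by $e^{\alpha x}$ and normalizing, the interval $[-1,\frac12]$ has mass at most $2e^{-\alpha/8}$.
For large $\alpha$ this gives $\bar m^1_t\ge\frac14$ on $[0,t_1]$, so
\[
\E[\bar Z_{t_1}\mid\bar Z_0=0]\ge\tfrac14(1-e^{-1/16}).
\]
With probability at least $\frac12$, all particles of the first population start at $0$, and then they stay there.
Thus $\cD_2(t_1)$ is bounded below by an absolute constant, while $N\ge e^{\alpha/8}/4$.\qed

\subsection{Proof of Theorem~\ref{th:cycle}}\label{s:p3}

By rescaling time we may take $\lambda=1$.
We identify $\R^2$ with $\mathbb C$.

\step{1}{The game}
Let $b(z)=e^{\mathrm i\pi/6}z/|z|$.
Choose smooth functions $\chi,\psi$ with values in $[0,1]$ as follows.
The function $\chi$ equals $1$ on $[0.69,0.98]$ and is supported in $(0.5,0.99)$.
The function $\psi$ equals $1$ for $|z|\le1/400$ and vanishes for $|z|\ge1/200$.
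Define
\[
\cE_0(x,y)=\chi(|x|)\psi(y-b(x))-\chi(|y|)\psi(x-b(y)).
\]
If $|y|\in[0.69,0.98]$, then $\cE_0(x,y)=-\psi(x-b(y))$ for all $x$.
If $|x|\in[0.69,0.98]$, then $\cE_0(x,y)=\psi(y-b(x))$ for all $y$.
Since $|\cE-\cE_0|\le\frac14$, comparing weights shows that $|\bar M'_t|\in[0.69,0.98]$ implies
\begin{equation}\label{eq:laplace}
|\bar m_t-b(\bar M'_t)|\le\frac1{200}+\frac{5e^{-\gamma_i/2}}{\Pi_t},\qquad \Pi_t=\bar\nu_t\Big(\Big\{z:|z-b(\bar M'_t)|\le\frac1{400}\Big\}\Big).
\end{equation}
Also $\cE_0(x,0)=\cE_0(0,y)=0$.
So the origin is a strict saddle point of $\cE_0+(|x|^2-|y|^2)/64$.
It is the only one, because the set of saddle points is a product set.

\step{2}{Rotation of the means}
Write $\bar M^i=\varrho_ie^{\mathrm i\theta_i}$.
Call a time \emph{good} if, for $i=1,2$,
\begin{equation}\label{eq:good}
0.69\le\varrho_i\le0.98,\qquad|\theta_2-\theta_1|\le\pi/12,\qquad|\bar m^i-b(\bar M^{3-i})|\le0.01 .
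\end{equation}
Put $\vartheta_i=\pi/6+\theta_{3-i}-\theta_i$.
At a good time $\vartheta_i\in[\pi/12,\pi/4]$, and the equation $\frac d{dt}\bar M=\bar m-\bar M$ gives
\[
|\dot\varrho_i+\varrho_i-\cos\vartheta_i|\le0.01,\qquad|\varrho_i\dot\theta_i-\sin\vartheta_i|\le0.01 .
\]
Hence $\dot\varrho_i>0$ if $\varrho_i=0.69$, and $\dot\varrho_i<0$ if $\varrho_i=0.98$.
If $\theta_2-\theta_1=\pi/12$, then $\dot\theta_2<0.4<0.7<\dot\theta_1$, and symmetrically at $-\pi/12$.
So the first two conditions in \eqref{eq:good} are strict on any interval $[0,t]$ of good times.
On such an interval,
\begin{equation}\label{eq:rot}
\tfrac14\le\dot\theta_i\le2,\qquad\varrho_i\dot\theta_i\ge0.24 .
\end{equation}
The vector $\bar u=e^{\mathrm i\theta}(\dot\varrho+\mathrm i\varrho\dot\theta)$ is continuous, has length at least $0.24$, and has argument in $\theta+(0,\pi)$.
It therefore points in every direction during any good interval of length $40$.

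\step{3}{Mass near the best response}
Suppose that all times in $[0,t]$ are good.
We claim that
\begin{equation}\label{eq:mass}
\Pi_t\ge\exp\{-C(\sigma^{-2}+\sigma^2)\},
\end{equation}
where $C$ depends only on $c_0$.
The noise in coordinate $l$ vanishes where that coordinate equals $\bar m_l$.
We therefore approach the target from a side on which the noise is active.

Put $z=b(\bar M'_t)$ and $\epsilon=10^{-4}$, and assume first that $t\ge60$.
For $l=1,2$, choose a sign $\varsigma_l$ such that
\[
J_l=\{s\in[t-\epsilon/4,t]:\varsigma_l(\bar m_{s,l}-z_l)\le0\}
\]
has measure at least $\epsilon/8$.
By Step 2, there is $t_1\in[t-50,t-10]$ with $\varsigma_l(\bar M_{t_1,l}-\bar m_{t_1,l})\ge0.16$ for both $l$.
We construct a path with $\dot\Gamma=\bar m-\Gamma+h$ and $\Gamma_{t-60}=\bar Z_{t-60}$, in four stages.
\begin{enumerate}
\item Until $t_1$, take $h=0$.
Then $|\Gamma_{t_1}-\bar M_{t_1}|\le5e^{-10}<0.01$.
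\item During $[t_1,t_1+0.01]$, move at constant speed to the corner $(2\varsigma_1,2\varsigma_2)$.
By \eqref{eq:good} and \eqref{eq:rot}, $\bar m$ moves by at most $0.04$.
Since $\varsigma_l\Gamma_l$ increases, $\varsigma_l(\Gamma_l-\bar m_l)\ge0.11$.
\item Stay at the corner until $t-\epsilon/4$.
Here $|\Gamma_l-\bar m_l|\ge0.99$.
\item On $[t-\epsilon/4,t]$, take $h_l=(z_l+4\epsilon\varsigma_l-2\varsigma_l)|J_l|^{-1}\mathbf 1_{J_l}$.
The control alone would move $\Gamma_l$ monotonically from $2\varsigma_l$ to $z_l+4\epsilon\varsigma_l$, and the drift changes this path by at most $\epsilon$.
Thus $\varsigma_l(\Gamma_l-\bar m_l)\ge3\epsilon$ on $J_l$, and $|\Gamma_{t,l}-z_l|\le5\epsilon$.
\end{enumerate}
The control is $\cF_{t-60}$-measurable and is bounded by an absolute constant.

The process $\xi=\bar Z-\Gamma$ solves the equation of Lemma~\ref{l:tube} with $c=1$ and $\Sigma_l=\sigma\phi(\bar Z)(\bar Z_l-\bar m_l)$.
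If $h_l\ne0$ and $\xi\in(-\epsilon,\epsilon)^2$, then $\phi(\bar Z)=1$ and $|\Sigma_l|\ge2\sigma\epsilon$.
So the lemma applies with $A_1=8\sigma$ and $A_2=C/\sigma$.
On the event $\xi_t\in(-\epsilon,\epsilon)^2$ we have $|\bar Z_t-z|\le6\sqrt2\,\epsilon<1/400$.
This proves \eqref{eq:mass} for $t\ge60$.

If $\epsilon/4\le t<60$, start $\Gamma$ at the corner at time $0$ and use stages (3) and (4).
If $t<\epsilon/4$, take $\Gamma_0=z$ and $h=0$.
In both cases $\E g(\xi_0)\ge c_0\int g$, and \eqref{eq:mass} follows in the same way.

\step{4}{Summary}
For $C_*$ large, \eqref{eq:laplace} and \eqref{eq:mass} give $|\bar m_t-b(\bar M'_t)|\le0.0075$ whenever $[0,t]$ is good.
At $t=0$ the same bound follows directly from the lower bound on the density.
So all inequalities in \eqref{eq:good} are strict at time $0$ and at the end of every good interval $[0,t]$.
By continuity, every time is good.

By \eqref{eq:rot}, the means circle the origin forever at distance at least $0.69$.
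This excludes case (A).
For $N\ge N_0$ the empirical mean converges almost surely, and at arbitrarily large times $\bar M_t$ has a nonpositive scalar product with its limit.
This gives the lower bound $\frac23$.\qed

\section{Proof of auxiliary results}\label{s:aux}

\subsection{Lemmata on generalized variance}

\begin{proof}[Proof of Lemma~\ref{l:moment}]
The process $e^{\lambda t}(\bar Z_t-\bar M_t)$ is a martingale.
By Lemma~\ref{l:cons}(1), its integrand has $L^q$ norm at most $\sigma e^{\lambda t}(1+e^{\gamma_i\Delta/q})S_q(\bar\nu_t)$.
Apply \eqref{eq:Z} and Gr\"onwall's inequality.
\end{proof}

The next proofs rely on a linear estimate.
A star denotes the supremum of the norm over $[0,T]$.

\begin{lemma}\label{l:linear}
Let $dU=\sigma\varphi\diag(U-V)\,dW$ in $\R^d$, where $U_0$ is bounded, $\varphi$ and $V$ are progressively measurable, $0\le\varphi\le1$, and $V$ is bounded.
With $r,T$ as in \eqref{eq:rT},
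\[
\|U_T\|_r\le d\,e^{\lambda T/2}\|U_0\|_r+C\|V^*\|_r ,
\]
where $C$ depends only on $r,T,\sigma,d$.
\end{lemma}

\begin{proof}
Write $U=U^0+U^1$, where $U^0$ solves the equation with $V=0$ and the same $\varphi$, and $U^1_0=0$.
Each coordinate of $U^0$ is its initial value times a stochastic exponential with volatility at most $\sigma$.
Hence $\|U^0_T\|_r\le d\,e^{(r-1)\sigma^2T/2}\|U_0\|_r$.

Let $\Phi(t)=\E\sup_{s\le t}|U^1_s|^r$, which is finite.
The Burkholder--Davis--Gundy (BDG) and Young inequalities give
\begin{align*}
\Phi(t)&\le C\,\E\Big(\sup_{s\le t}|U^1_s|^{2-r}\int_0^t|U^1_s|^r\,ds\Big)^{r/2}+C\|V^*\|_r^r\\
&\le\tfrac12\Phi(t)+C\int_0^t\Phi(s)\,ds+C\|V^*\|_r^r .
\end{align*}
Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:trap}]
We condition on $\cF_{t_0}$ and take $t_0=0$.
The bounds \eqref{eq:trap1} and \eqref{eq:trap2} are trivial if $S_0\ge s_*$, so assume $S_0<s_*$.

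\emph{One time interval.}
Let $\dot c=\lambda(m-c)$ with $c_0=M(\nu_0)$.
Let $U^k$ be the process $e^{\lambda t}(Z^k_t-c_t)$ stopped at $\tau_*$, and let $V_t=e^{\lambda t}(m_t-c_t)\one{t<\tau_*}$.
Each $U^k$ solves the equation of Lemma~\ref{l:linear} with $\varphi=\phi(Z^k_t)\one{t<\tau_*}$.
Averaging over $k$ gives
\begin{equation}\label{eq:U}
\|U_T\|_r\le d\,e^{\lambda T/2}S_0+C\|V^*\|_r .
\end{equation}
By Doob's inequality, $\|U^*\|_r\le C\|U_T\|_r$.

Before $\tau_*$ we have $V_t=\av{U_t}+e^{\lambda t}u_t$ and $e^{\lambda t}S_t\le2|U_t|_r$.
Whatever the state of the opponent, Lemma~\ref{l:cons}(1) gives
\[
|u_t|\le K_2\cV_2(\nu_t)\le K_2(2R)^{2-r}S_t^r\le Cs_*^{r-1}S_t .
\]
The martingales $U^k$ are orthogonal, and $\av{U_0}=0$.
Write $[U^k]$ for the quadratic variation.
Both directions of the BDG inequality and the subadditivity of $x\mapsto x^{r/2}$ give
\[
\|\av U^*\|_r^r\le CN_i^{-r}\,\E\Big(\sum_k[U^k]_T\Big)^{r/2}\le CN_i^{-r}\sum_k\E[U^k]_T^{r/2}\le CN_i^{1-r}\|U^*\|_r^r .
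\]
Therefore $\|V^*\|_r\le C(N_i^{1/r-1}+s_*^{r-1})\|U_T\|_r$.

Since $r>1$, we can choose $N_0$ large and $s_*$ small so that the last term of \eqref{eq:U} is at most $\frac12\|U_T\|_r$.
Then $\|U_T\|_r\le2de^{\lambda T/2}S_0$.
Also $|c_t-c_0|\le V^*$ for $t\le T\wedge\tau_*$.
With \eqref{eq:rT}, we obtain
\begin{equation}\label{eq:epoch}
\|S_T\one{T\le\tau_*}\|_r\le\tfrac12S_0,\qquad\Big\|\sup_{t\le T\wedge\tau_*}|Z_t-Z_0|\Big\|_r\le CS_0 .
\end{equation}

\emph{Iteration.}
Apply \eqref{eq:epoch} conditionally at the times $nT$, and sum the displacements.
This gives
\begin{equation}\label{eq:iter}
\|S_{nT}\one{nT\le\tau_*}\|_r+\Big\|\one{nT\le\tau_*}\sup_{nT\le t\le\tau_*}|Z_t-Z_{nT}|\Big\|_r\le C2^{-n}S_0 .
\end{equation}
Since $S_t\le S_{nT}+2|Z_t-Z_{nT}|_r$, this proves \eqref{eq:trap1}.
With $n=0$ it also gives $\P(\tau_*<\infty)\le CS_0^r$.
On $\{\tau_*=\infty\}$, \eqref{eq:iter} shows that almost surely every trajectory converges and $S_{nT}\to0$, so $\cC$ occurs.
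All displacements are at most $2R$, and \eqref{eq:trap2} follows.

\emph{Almost sure consensus.}
Fix $t$, and let $d\xi^k=-\lambda\xi^k\,ds+\sigma\diag F(Z^k,m)\,dW^k$ with $\xi^k_t=0$.
Then $Z^k_{t+s}-e^{-\lambda s}Z^k_t-\xi^k_{t+s}$ does not depend on $k$.
Hence $S_{t+s}\le Re^{-\lambda s}+|\xi_{t+s}|_2$.
Apply Lemma~\ref{l:tube} to all $N_id$ coordinates, with $h=0$, $s$ large and $\epsilon$ small.
With conditional probability at least $c(N_i)>0$ given $\cF_t$, the right side of \eqref{eq:trap2} at time $t+s$ is at most $\frac12$.
Thus $\P(\cC\mid\cF_t)\ge c(N_i)/2$ for every $t$.
L\'evy's zero-one law gives $\P(\cC)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mftrap}]
Repeat the proof of \eqref{eq:iter} from time $t_0$ for one mean-field particle, without conditioning.
Take $c=\bar M$ and $S_t=S_r(\bar\nu_t)$.
Now $\tau_*$ is deterministic.
Before $\tau_*$ we have $V_t=e^{\lambda t}\bar u_t$, so $V^*\le Cs_*^{r-1}\|U_T\|_r$ directly.
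Thus \eqref{eq:epoch} and \eqref{eq:iter} hold.

In particular, $S_t\le CS_{t_0}\le C\sqrt{v_*}$ on $[t_0,\tau_*]$.
For small $v_*$ this forces $\tau_*=\infty$.
By \eqref{eq:iter}, $\bar Z_t$ converges, and the supremum over $[t,\infty)$ of its distance to the limit decays exponentially in $L^r$.
The limit is deterministic because $S_t\to0$.
Boundedness gives the decay in $L^2$, and Lemma~\ref{l:cons}(1) gives the decay of $\bar u_t$.
\end{proof}

\subsection{Lemmata on a single particle}

\begin{proof}[Proof of Lemma~\ref{l:finite}]
Insert $\cM(\hat\nu_t,\bar M'_t)$ between $m_t$ and $\bar m_t$.
Lemma~\ref{l:cons} gives $\|m_t-\bar m_t\|_q\le C(\cD_q(t)+N^{-1/2})$.
The coefficients of \eqref{eq:alg} are Lipschitz in $(z,m)$.
The BDG and Gr\"onwall inequalities therefore give
\[
\sum_i\Big\|\sup_{n\le s\le n+1}|\delta^i_s|\Big\|_q\le C(\cD_q(n)+N^{-1/2}).
\]
It remains to iterate over $n$.
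\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:grad}]
Write $\xi=\xi^{s,z}$.
For $t_0\ge s$, the process $e^{\lambda(t-t_0)}(\xi_t-\bar M_t)$ solves the equation of Lemma~\ref{l:linear} with $V_t=e^{\lambda(t-t_0)}\bar u_t$.
Hence
\[
\|\xi_{t_0+T}-\bar M_{t_0+T}\|_r\le\tfrac18\|\xi_{t_0}-\bar M_{t_0}\|_r+Ce^{-\kappa_0t_0}.
\]
Iterating backwards from $t$ proves the first assertion.
In particular,
\begin{equation}\label{eq:osc}
\osc(P_{s,t}f)\le Ce^{-\kappa_0(t-s)}\Lip f .
\end{equation}
We claim that, uniformly in $s$,
\begin{equation}\label{eq:LY}
\Lip(P_{s,s+T}f)\le\tfrac12\Lip f+C\osc f .
\end{equation}
Together with \eqref{eq:osc}, the claim gives
\[
\Lip(P_{s,t}f)\le\tfrac12\Lip(P_{s+T,t}f)+Ce^{-\kappa_0(t-s)}\Lip f\qquad\text{for }t-s\ge T.
\]
For $t-s\le T$ we have $\Lip(P_{s,t}f)\le C\Lip f$, since the coefficients are Lipschitz.
The second assertion follows by iteration.

To prove \eqref{eq:LY}, we may assume by approximation that $f\in C^1_b$.
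We take $s=0$ to simplify the notation.
Put $y=\xi-\bar m$ and $F_l=\phi(\xi)y_l$.
The derivative $J$ of $\xi$ with respect to $z$, in the direction of a unit vector $J_0$, solves
\[
dJ_l=-\lambda J_l\,dt+\sigma\big(\phi(\xi)J_l+y_l\nabla\phi(\xi)\cdot J\big)\,dW_l .
\]
For $\Lambda\ge1$, let $\zeta_0=J_0$ and
\begin{equation}\label{eq:zeta}
d\zeta_l=-(\lambda+\Lambda F_l^2)\zeta_l\,dt+\sigma\big(\phi(\xi)\zeta_l+y_l\nabla\phi(\xi)\cdot\zeta\big)\,dW_l .
\end{equation}
Put $h_l=\Lambda F_l\zeta_l/\sigma$.
Then $J-\zeta$ starts at zero and solves the equation of $J$ with the additional drift $\sigma F_lh_l$.
So $J_T-\zeta_T$ is the Malliavin derivative of $\xi_T$ in the adapted direction $h$.
The duality between this derivative and the It\^o integral~\cite[Sections 1.3 and 2.2]{Nua} gives
\begin{equation}\label{eq:ibp}
\nabla P_{0,T}f(z)\cdot J_0=\E[\nabla f(\xi_T)\cdot\zeta_T]+\E\Big[f(\xi_T)\int_0^Th\cdot dW\Big].
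\end{equation}
The coefficients of the linear equation \eqref{eq:zeta} are bounded.
Hence the last term is at most $C(\Lambda)\osc f$ in absolute value, and it suffices to find $\Lambda$ with $\E|\zeta_T|\le\frac12$.

Write $\zeta=\zeta^0+\zeta^1$, where $\zeta^0$ starts at $J_0$ and solves \eqref{eq:zeta} without the term containing $\nabla\phi$.
Each coordinate of $\zeta^0$ is a damped stochastic exponential.
So, uniformly in $\Lambda$,
\[
\E|\zeta^0_T|\le de^{-\lambda T}\le\tfrac18,\qquad\sup_{t\le T}\E|\zeta^0_t|^4\le C .
\]
Since $\phi\ge0$, Taylor's formula gives Glaeser's inequality $|\nabla\phi|^2\le2\|\nabla^2\phi\|_\infty\phi$.
Hence $y_l^2|\nabla\phi(\xi)|^2\le C|F_l|$.
By It\^o's formula, the drift of $(\zeta^1_l)^4$ is at most
\[
-4\Lambda F_l^2(\zeta^1_l)^4+12\sigma^2(\zeta^1_l)^4+C|F_l|(\zeta^1_l)^2|\zeta|^2\le12\sigma^2(\zeta^1_l)^4+C\Lambda^{-1}|\zeta|^4 ,
\]
where $C$ does not depend on $\Lambda$.
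Sum over $l$ and use $|\zeta|^4\le8|\zeta^0|^4+8|\zeta^1|^4$.
Gr\"onwall's inequality gives $\E|\zeta^1_T|^4\le C/\Lambda$.
For large $\Lambda$ we obtain $\E|\zeta_T|\le\frac12$, which proves \eqref{eq:LY}.
\end{proof}

\subsection{Technical lemmata}

\begin{proof}[Proof of Lemma~\ref{l:cons}]
Write $w_i=e^{\gamma_if}$, where $f$ is $L$-Lipschitz and takes values in $[0,\Delta]$.
For $c\in[0,\gamma_i]$, let $\mathbb Q_c$ be the probability measure with density proportional to $e^{cf(\xi,b)}$.
This density is at most $e^{\gamma_i\Delta}$.
So for every random vector $U$,
\[
\|U\|_{L^2(\mathbb Q_c)}\le\|U\|_{L^p(\mathbb Q_c)}\le e^{\gamma_i\Delta/p}\|U\|_p .
\]
Taking $U=\xi-\E\xi$ gives the first bound in (1).
Next, $\frac d{dc}\E_{\mathbb Q_c}U=\Cov_{\mathbb Q_c}(U,f(\xi,b)-f(\E\xi,b))$.
The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:tilt}
|\E_{\mathbb Q_{\gamma_i}}U-\E U|\le\gamma Le^{2\gamma\Delta/p}S_p(\mu)\|U\|_p .
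\end{equation}
The same choice of $U$ gives the second bound in (1).

For (2), interpolate linearly from $(\xi,b)$ to $(\xi',b')$.
Let $(\xi_s,b_s)$ be the interpolation, $\mu_s$ the law of $\xi_s$, and $\mathbb Q^s$ the corresponding measure with $c=\gamma_i$.
By Minkowski's inequality, $S_p(\mu_s)\le S_p(\mu)\vee S_p(\mu')$.
The function $s\mapsto u(\mu_s,b_s)$ is Lipschitz, and almost everywhere its derivative is
\[
(\E_{\mathbb Q^s}-\E)(\xi'-\xi)+\gamma_i\Cov_{\mathbb Q^s}\Big(\xi_s,\frac d{ds}f(\xi_s,b_s)\Big).
\]
Bound the first term by \eqref{eq:tilt} and the second by the Cauchy--Schwarz inequality.
Each is at most $\gamma Le^{2\gamma\Delta/p}S_p(\mu_s)(\|\xi-\xi'\|_p+|b-b'|)$.

For (3), let $\xi^k$ be the samples and let $m=\cM(\mu,b)$.
Since $w\ge1$,
\[
|\cM(\hat\mu,b)-m|\le|\av{(\xi-m)w(\xi,b)}| .
\]
The summands are independent and centered.
By (1), their $L^p$ norm is at most $2e^{2\gamma\Delta}S_p(\mu)$.
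Apply \eqref{eq:MZ} to them and to $\xi^k-M(\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tube}]
The function $g$ is $C^2$, and it vanishes together with its first two derivatives outside the open cube.
Inside the cube, put $\rho_l=1-\xi_l^2/\epsilon^2$ and $y_l=\xi_l/(\epsilon\rho_l)$.
Then $1/\rho_l=1+\rho_ly_l^2\le1+y_l^2$, and
\[
\frac{\partial_lg}g=-\frac{6y_l}\epsilon,\qquad\frac{\partial_l^2g}{2g}=\frac{12y_l^2-3/\rho_l}{\epsilon^2}\ge\frac{9y_l^2-3}{\epsilon^2}.
\]
Since $c\,\xi_ly_l\ge0$, the drift of $g(\xi)$ is at least
\[
g(\xi)\sum_l\Big(\frac{9\Sigma_l^2y_l^2}{\epsilon^2}-\frac{6A_2|\Sigma_ly_l|}\epsilon-\frac{3A_1^2}{\epsilon^2}\Big)\ge-n(A_2^2+3A_1^2\epsilon^{-2})\,g(\xi).
\]
Take expectations and integrate this inequality.
The claim follows because $g$ is at most the indicator of the cube.
\end{proof}

\end{document}
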